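# NONRANDOMIZED DECISION FUNCTIONS WHICH MINIMIZE THE MAXIMUM RISK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Wald [1] studied the following problem. A random vector $X=(X_1,\dots,X_n)$ has a density $p(x,\theta)$, where $\theta$ is an unknown point of a compact set $\Omega$. Having observed $x$, the statistician takes a decision $a$ in a compact space $A$ and loses $W(\theta,a)\ge0$. In [1] one has $A=\Omega$ and $W(\theta,\theta)=0$; we impose these restrictions only where we say so.

A *decision function* $\delta$ assigns to each $x$, in a Borel way, a probability distribution $\delta_x$ on $A$. It is *pure*, or nonrandomized, if $\delta_x$ is a point mass for almost all $x$. Writing $W(\theta,\mu)=\int W(\theta,a)\,d\mu(a)$, its risk function is

$$r(\theta\mid\delta)=\int W(\theta,\delta_x)\,p(x,\theta)\,dx. \tag{1.1}$$

We call $\delta$ *admissible* if no decision function has a risk which is nowhere larger and somewhere smaller. We call it *optimum* if it is admissible and minimizes the maximum risk. A distribution $g$ on $\Omega$ is *least favorable* if it maximizes the minimum of the average risk $\int r(\theta\mid\delta)\,dg(\theta)$. All comparisons are made with all decision functions, pure or not.

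The main theorem of [1] asserts that a pure optimum decision function exists and that its risk function is unique. It is obtained by minimizing the average risk relative to a least favorable $g$, and its risk is constant on the support of $g$. Besides compactness and continuity, the theorem requires Wald's Assumption 4: for every prior distribution and every sample point, all decisions which minimize the posterior loss have the same loss function $W(\cdot,a)$.

When randomization is allowed, existence needs no such assumption [2], [3]. The part of the theorem which the general theory does not supply is purity. Purity is known for convex loss [4], for monotone problems with continuous distributions [5], and for finite $\Omega$ [6], [7]. It is also known when the sample has a continuous conditional distribution given a sufficient statistic (compare [8]). For infinite $\Omega$, Dvoretzky, Wald and Wolfowitz [6] showed that randomization can be eliminated approximately but not always exactly. None of these results covers, for example, a general three-decision problem about a Cauchy sample.

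We prove the following.

(1) Assumption 4 can be replaced by a weaker condition of linear dependence, Assumption 4\*. All of Wald's conclusions about a pure optimum remain, except uniqueness, which can then fail. This theorem contains both Wald's theorem and the case of finite $\Omega$ (Theorem 5.1).

(2) Suppose the observations are independent, their densities are rational functions of bounded degree in $k$ parameters, and $n>k$. Then Assumption 4\* holds in every problem with finitely many decisions and for every polynomial weight function. In fact every risk function is exactly that of a pure decision function. Examples are Cauchy regression and the logistic location family (Theorems 4.2, 4.3, 5.2).

(3) The bound $n>k$ is best possible for every $k$. Among location families whose score is rational with simple poles, we determine exactly those for which the conclusion of (2) holds in large samples. For Student's distribution it holds if and only if $n\ge2$ and the number of degrees of freedom is an odd integer. For samples from a positive analytic density, a pure optimum exists for *all* continuous weight functions if and only if the family is exponential of order less than $n$ (Theorems 6.1–6.3).

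(4) Suppose the densities are analytic and linearly independent. Then all of Wald's conclusions, uniqueness included, hold on a dense $G_\delta$ set of his weight functions, whereas Assumption 4 holds only on a nowhere dense set (Theorem 5.3).

(5) An analytic problem with one parameter has a pure optimum, except possibly when every minimax risk function is constant (Theorem 5.4).

Several of the tools are old. The extreme point argument is that of Lindenstrauss [9]. Kingman and Robertson [10] showed that, for infinitely many measures, Lyapunov's theorem reduces to finding a bounded annihilating function on every set of positive measure. Such functions are known for marginal distributions, through the work of Romanovskii and Sudakov [11] and of Gutmann, Kemperman, Reeds and Shepp [12], which is the closest to ours. Results of this type were used to construct similar regions [13], [14]. The new step in (1) and (2) is to obtain the annihilating function from a count of dimensions on a finite grid of sample points. The count resembles the usual proof that $k+1$ rational functions of $k$ variables are algebraically dependent. The category method in (4) is familiar from generic uniqueness in games [15].

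We do not claim that Assumption 4\* is necessary. We have not decided whether (2) extends to mixtures of normal distributions with unknown variances.

## 2. Reduction of the problem to the elimination of randomization

This section collects known facts, under Assumptions 1–3 of Section 3. The sample space $M=\mathbb R^n$ carries Lebesgue measure, and its subsets are taken to be Borel.

An *integrand* is a function $u(x,a)$, Borel in $x$ and continuous in $a$, with $\int\max_a|u(x,a)|\,dx<\infty$. The integrands form the separable Banach space $L^1(M;C(A))$. Put

$$\langle u,\delta\rangle=\int_M\int_A u(x,a)\,d\delta_x(a)\,dx .$$

Let $\mathcal D$ be the set of decision functions, identified when they agree almost everywhere. Give it the weakest topology in which all $\langle u,\cdot\rangle$ are continuous. We use three facts.

(A) $\mathcal D$ is compact, convex and metrizable [16, Ch. IV]. The risk functions are equicontinuous, so $\delta\mapsto r(\cdot\mid\delta)$ is continuous into $C(\Omega)$.

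(B) By the minimax theorem [3], [17],

$$\min_\delta\max_\theta r(\theta\mid\delta)=\max_g\min_\delta\int r(\theta\mid\delta)\,dg(\theta).\tag{2.1}$$

We denote this value by $V$ or $V(W)$, and call $\delta$ *minimax* if its maximum risk is $V$.

(C) Given $\delta$ and finitely many integrands $u_j$, there is a pure $\delta'$ with $\langle u_j,\delta'\rangle=\langle u_j,\delta\rangle$ for all $j$ [6], [7]. This is also a special case of Lemma 4.3 below.

By (C) the pure decision functions are dense in $\mathcal D$. Hence a pure decision function which minimizes the maximum risk among pure ones is minimax.

Let $\delta$ be minimax and $g$ least favorable. By (2.1), $\delta$ minimizes the average risk relative to $g$, and

$$r(\theta\mid\delta)=V\quad\text{on the support }\Omega_g\text{ of }g.\tag{2.2}$$

Now fix a distribution $\lambda$ with support $\Omega$, and minimize $\int r(\theta\mid\delta)\,d\lambda$ over the compact set of minimax $\delta$. Since risk functions are continuous, every minimizer is admissible. Thus an optimum decision function exists. It remains to replace it by a pure one.

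## 3. Assumptions concerning Ω, the densities and the weight function

The first three assumptions are made throughout.

ASSUMPTION 1. *$\Omega$ is a compact subset of a Euclidean space, and $A$ is a compact metric space.*

ASSUMPTION 2. *$W$ is continuous and nonnegative on $\Omega\times A$.*

ASSUMPTION 3. *The density $p(x,\theta)$ is finite and jointly Borel, and $\theta\mapsto p(\cdot,\theta)$ is continuous into $L^1(M)$.*

These follow from Wald's first three assumptions, the last by Scheffé's lemma.

For a distribution $g$, let $\omega_g(x)$ be the set of decisions which minimize

$$\int_\Omega W(\theta,a)\,p(x,\theta)\,dg(\theta).\tag{3.1}$$

On the null set where $\int p(x,\theta)\,dg=\infty$, put $\omega_g(x)=A$. By Fubini's theorem, $\delta$ minimizes the average risk relative to $g$ if and only if $\delta_x$ is concentrated on $\omega_g(x)$ for almost all $x$.

The next assumption is used only where it is named.

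ASSUMPTION 4\*. *There is a least favorable $g$ with the following property. Let $S\subset M$ have positive measure, and for each $x\in S$ let $\mu_x,\nu_x$ be probability distributions on $\omega_g(x)$. Then there are a finite set $F\subset S$ and constants $c_x$, not all zero, such that*

$$\sum_{x\in F}c_x\,[W(\theta,\mu_x)-W(\theta,\nu_x)]\,p(x,\theta)=0\qquad\text{for all }\theta\in\Omega.\tag{3.2}$$

Under Wald's Assumption 4 every bracket vanishes, so one point suffices. If $\Omega$ has $N$ elements, any $N+1$ points suffice. To describe further cases we need three definitions.

A weight function has *finite rank* if

$$W(\theta,a)=\sum_{l=1}^s w_l(\theta)\,v_l(a)\tag{3.3}$$

with continuous $w_l$ and $v_l$. This includes every $W$ when $A$ is finite, and every $W$ which is a polynomial of bounded degree in $a$. No convexity is required.

For finite $F\subset M$, let $\operatorname{rk}F$ be the dimension of the space of functions on $\Omega$ spanned by $p(x,\cdot)$, $x\in F$. The family of densities is *redundant* if, for every $s$, every set of positive measure contains a finite $F$ with $s\cdot\operatorname{rk}F<|F|$.

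Finally, $\mathcal F$ is the class of positive, continuously differentiable densities $f$ on the line for which $f'/f$ is a rational function with only simple poles. Thus

$$f(x)=e^{P(x)}\prod_z(x-z)^{\alpha_z},\tag{3.4}$$

where $P$ is a polynomial, $z$ runs through the finitely many nonreal poles, and $\alpha_z$ is the residue at $z$. The class contains the normal, Student and Pearson type IV densities. For Student's density with $\nu$ degrees of freedom both residues are $-(\nu+1)/2$.

## 4. Pure decision functions with a prescribed risk function

We begin with four lemmas.

LEMMA 4.1. *Let $S$ have positive measure, and let $L$ be a linear space of integrable Borel functions on $S$. Suppose that for every null set $N$ there are a finite $F\subset S\setminus N$ and constants $c_x$, not all zero, with $\sum_{x\in F}c_xh(x)=0$ for all $h\in L$. Then some bounded $\psi$, not almost everywhere zero, satisfies $\int_S\psi h\,dx=0$ for all $h\in L$.*

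PROOF: Otherwise $L$ is dense in $L^1(S)$, by the Hahn–Banach theorem. For each box $Q$ with rational vertices, choose a sequence in $L$ which converges almost everywhere on $S$ to the indicator of $Q$. Let $N$ be the union of the countably many exceptional sets, and take the corresponding $F$ and $c_x$. Passing to the limit gives $\sum_{x\in F\cap Q}c_x=0$ for every $Q$. Each point of $F$ is separated from the others by some $Q$. Hence all $c_x$ vanish, a contradiction.

LEMMA 4.2. *If $S$ has positive measure and $J\subset\mathbb R^n$ is finite, then $x+\tau J\subset S$ for some $x$ and some $\tau>0$.*

PROOF: We may suppose $S$ bounded. Translation is continuous in $L^1$, so the measure of $\bigcap_{j\in J}(S-\tau j)$ tends to that of $S$ as $\tau\to0$.

LEMMA 4.3. *Let $u_t$, $t\in T$, be any family of integrands, let $\delta\in\mathcal D$, and put*

$$\mathcal E=\{\delta'\in\mathcal D:\ \langle u_t,\delta'\rangle=\langle u_t,\delta\rangle\text{ for all }t\in T\}.$$

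*Let $B(x)\subset A$ be closed sets such that each $\delta'\in\mathcal E$ has $\delta'_x(B(x))=1$ almost everywhere. Suppose that, for every $S$ of positive measure and all probability distributions $\mu_x,\nu_x$ on $B(x)$, the functions*

$$t\mapsto\int_Au_t(x,a)\,d(\mu_x-\nu_x)(a),\qquad x\in S,\tag{4.1}$$

*form a linearly dependent family indexed by $x$. Then $\mathcal E$ contains a pure decision function.*

PROOF: The set $\mathcal E$ is nonempty, compact and convex, so it has an extreme point $\delta^*$. Suppose that $\delta^*$ is not pure.

A distribution on $A$ which gives measure 0 or 1 to every set of a countable base is a point mass. Hence there are an open set $U$, a number $\epsilon>0$ and a set $S$ of positive measure on which

$$\epsilon\le\delta^*_x(U)\le1-\epsilon,\qquad \delta_x^*(B(x))=1 .$$

Let $\mu_x$ and $\nu_x$ be $\delta^*_x$ conditioned on $U$ and on its complement. Let $L$ be spanned by the expressions (4.1), regarded for each $t$ as functions of $x\in S$.

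The hypothesis applies to $S\setminus N$ for every null set $N$, so Lemma 4.1 provides a function $\psi$. Scale it so that $|\psi|\le\epsilon$. The decision functions which equal $\delta^*_x\pm\psi(x)(\mu_x-\nu_x)$ on $S$, and $\delta_x^*$ elsewhere, are distinct members of $\mathcal E$. Their midpoint is $\delta^*$, which is impossible.

LEMMA 4.4. *Every $f\in\mathcal F$ tends to zero at $\pm\infty$ and extends holomorphically to a strip about the real axis. There is $\eta>0$ such that, for each $R$, the supremum of $|f(x-\theta)|$ over $|\operatorname{Re}\theta|\le R$, $|\operatorname{Im}\theta|\le\eta$ is integrable in $x$.*

PROOF: In a narrow strip the product in (3.4) is holomorphic and has bounded logarithmic derivative. At each end of the real axis it is asymptotic to a multiple of a power of $|x|$. If $P$ is constant, integrability makes this power negative, and $|f(x-\theta)|\le Cf(x)$. Otherwise integrability forces $P$ to have even degree and negative leading coefficient, and $|f(x-\theta)|\le Ce^{-cx^2}$ with $c>0$.

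THEOREM 4.1. *Let $g$ satisfy Assumption 4\*. Every decision function which minimizes the average risk relative to $g$ has the same risk function as a pure one.*

PROOF: Apply Lemma 4.3 with $T=\Omega$, $u_\theta(x,a)=W(\theta,a)p(x,\theta)$ and $B(x)=\omega_g(x)$. All members of $\mathcal E$ minimize the average risk, so they are concentrated on $B(x)$ almost everywhere. The required dependence is (3.2).

THEOREM 4.2. *Let the family be redundant, and let $v_1,\dots,v_s\in C(A)$. For every $\delta$ there is a pure decision function which gives each $v_l$ the same expectation as $\delta$ does, for all $\theta$. If $W$ has finite rank, every risk function is therefore that of a pure decision function, and Assumption 4\* holds.*

PROOF: Apply Lemma 4.3 with $t=(\theta,l)$, $u_t(x,a)=v_l(a)p(x,\theta)$ and $B(x)=A$. Choose $F\subset S$ with $s\cdot\operatorname{rk}F<|F|$. For $x\in F$ the function (4.1) has the form $(\theta,l)\mapsto b_l(x)p(x,\theta)$. These $|F|$ functions lie in a space of dimension $s\cdot\operatorname{rk}F$, so they are dependent. Multiplying the relation by $w_l(\theta)$ and summing over $l$ gives (3.2).

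THEOREM 4.3. *The family is redundant in each of the following cases. In (a) and (b), $\xi$ is any map of $\Omega$ into $\mathbb R^k$ and $D$ is a fixed integer.*

*(a) $n>k$ and*

$$p(x,\theta)=b(x)\,c(\theta)\prod_{i=1}^nR_i(x_i,\theta),\tag{4.2}$$

*where each $R_i(t,\cdot)$ is a quotient of polynomials of degree at most $D$ in $\xi(\theta)$, whose denominator does not vanish on $\Omega$. The coefficients may depend on $i$ and $t$ in any way.*

*(b) $n>2k$ and (4.2) holds piecewise. That is, for each $(i,t)$ there are at most $D$ polynomials of degree at most $D$ in $\xi(\theta)$, and $R_i(t,\cdot)$ is a quotient as in (a) on each part of $\Omega$ where their signs are constant.*

*(c) $n>k$ and*

$$p(x,\theta)=\sum_{\sigma\in\{1,\dots,k\}^n}b_\sigma(x)\,c_\sigma(\theta)\exp\Big(\sum_{i=1}^n\eta_{\sigma_i}(\theta)\,x_i\Big).$$

*(d) $p(x,\theta)=\prod_i f(x_i-\theta)$, where $f\in\mathcal F$ has only integer residues, and $n\ge2q$ with $q=\max(1,\deg P)$.*

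PROOF: In cases (a)–(c), Lemma 4.2 gives, for every $m$, a grid $F=x+\tau\{1,\dots,m\}^n$ in the given set $S$. It suffices to show that $\operatorname{rk}F=o(m^n)$ uniformly over such grids.

(a) Each coordinate takes $m$ values on $F$, so at most $nm$ quotients occur. Let $Q$ be the product of their denominators. For $x\in F$, the function $p(x,\cdot)$ is $c/Q$ times a polynomial in $\xi$ of degree at most $nmD$. Hence

$$\operatorname{rk}F\le(nmD+1)^k.\tag{4.3}$$

(b) A system of $N$ polynomials of degree at most $D$ on $\mathbb R^k$ realizes $O(N^k)$ sign patterns in $\{-,0,+\}^N$, with a constant depending only on $D$ and $k$ [18]. The at most $nmD$ polynomials belonging to $F$ therefore divide $\Omega$ into $O(m^k)$ parts. On each part (4.3) applies. Hence $\operatorname{rk}F=O(m^{2k})$.

(c) For fixed $\sigma$, the exponential depends on $x$ only through the $k$ sums $\sum_{i:\sigma_i=l}x_i$. Each of these takes at most $nm$ values on $F$. Hence $\operatorname{rk}F\le k^n(nm)^k$.

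(d) Here $f=e^PR$ with $R$ rational. The map

$$\Phi(y_1,\dots,y_q)=\Big(y_1,\ \sum y_i,\ \dots,\ \sum y_i^{\,q-1}\Big)$$

has nonzero Jacobian where the $y_i$ are distinct, by Vandermonde's formula. So $S$ meets some set $U_1\times U_2\times\mathbb R^{n-2q}$ in positive measure, where $\Phi$ is a diffeomorphism on each of the open sets $U_1,U_2$. Use $\Phi$ as coordinates on $U_1$ and $U_2$.

By Lemma 4.2, $S$ contains a set $F$ of $m^2$ points obtained by giving $m$ values to the first new coordinate of each block, all other new coordinates being fixed. On $F$ each $x_i$ takes at most $m$ values, and the sums $\sum_{i=1}^nx_i^j$, $j<q$, are constant. The polynomial $P(x-\theta)-P(x)$ has degree less than $q$ in $x$. It follows that on $F$

$$p(x,\theta)=b(x)\,c(\theta)\prod_iR(x_i-\theta).$$

The count in (a), with $k=1$, gives $\operatorname{rk}F=O(m)=o(m^2)$. This completes the proof.

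Case (a) includes linear regression with unknown scale and Student errors of a fixed odd number of degrees of freedom, as well as finite mixtures of Cauchy distributions. With $\xi=e^\theta$ it includes the logistic location family. Case (b) includes the Laplace, triangular and uniform location families. Case (c) includes mixtures of $k$ members of a natural exponential family, even with dependent labels; this case is close to the theorem on marginals in [12].

## 5. Pure decision functions which minimize the maximum risk

THEOREM 5.1. *Under Assumptions 1–3 and 4\*:*

*(i) there is a pure optimum decision function;*

*(ii) every minimax decision function has the same risk function as a pure one;*

*(iii) these pure decision functions minimize the average risk relative to every least favorable distribution, and their risk equals $V$ on its support.*

*Suppose moreover that, for some least favorable $g$ and almost all $x$, all $a\in\omega_g(x)$ have the same loss function $W(\cdot,a)$. Then all decision functions which minimize the average risk relative to $g$ have the same risk function and are optimum.*

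PROOF: A minimax decision function minimizes the average risk relative to the distribution in Assumption 4\*. So (ii) follows from Theorem 4.1. Applying (ii) to the optimum decision function of Section 2 gives (i). Statement (iii) was noted in Section 2 for all minimax decision functions.

Under the additional hypothesis, any two minimizers of the average risk have the same $W(\cdot,\delta_x)$ almost everywhere, and hence the same risk function. One of them is optimum, so all are.

The last part recovers Wald's theorem. Uniqueness does not follow from Assumption 4\* alone. For example, let $\Omega$ have three points, let the loss at the first be 1 for every decision, and let the other two form a testing problem with losses 0 and 1. Then every admissible test is optimum.

THEOREM 5.2. *For each family in Theorem 4.3, statements (i)–(iii) hold for every weight function of finite rank, and in particular in every problem with finitely many decisions.*

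This follows from Theorems 4.2, 4.3 and 5.1.

We turn to weight functions which need not have finite rank. Let $A=\Omega$, and let $\mathcal W$ be Wald's class of continuous $W\ge0$ with $W(\theta,\theta)=0$. It is complete in the maximum norm. Consider the condition

(N) *No nontrivial finite linear combination of the densities $p(\cdot,\theta)$, at distinct points $\theta$, vanishes on a set of positive measure.*

It holds when the densities are analytic on $M$ and linearly independent.

THEOREM 5.3. *Suppose that $\Omega$ has at least two points and that (N) holds. For all $W$ in a dense $G_\delta$ subset of $\mathcal W$ there is exactly one minimax decision function. It is pure and admissible. For every least favorable $g$ it is the only minimizer of the average risk, and its risk is constant on $\Omega_g$. On the other hand, the set of $W$ satisfying Wald's Assumption 4 is nowhere dense in $\mathcal W$.*

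PROOF: Let $\Gamma(W)$ be the set of $\delta$ which minimize the average risk relative to some least favorable distribution. It contains all minimax decision functions. Let $\mathcal G$ be the set of $W$ for which $\Gamma(W)$ consists of one pure decision function. By Section 2, every $W\in\mathcal G$ has the stated properties.

First we show that $\mathcal G$ is a $G_\delta$. The relation $\delta\in\Gamma(W)$ means that for some $g$

$$\int r(\theta\mid\delta)\,dg=V(W)\le\int r(\theta\mid\delta')\,dg\qquad\text{for all }\delta'.$$

This condition is closed in $(W,g,\delta)$, and $g$ and $\delta$ range over compact spaces. Hence $\{W:\Gamma(W)\subset O\}$ is open whenever $O\subset\mathcal D$ is open.

Pure decision functions are clearly extreme points of $\mathcal D$, and the proof of Lemma 4.3, with $T$ empty, gives the converse. The extreme points of a metrizable compact convex set form a $G_\delta$ [19, Proposition 1.3], say $\bigcap_jO_j$ with $O_j$ open. Now $W\in\mathcal G$ if and only if, for each $j$, $\Gamma(W)$ lies in an open subset of $O_j$ of diameter less than $1/j$. So $\mathcal G$ is a $G_\delta$.

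Next we show that $\mathcal G$ is dense. Fix $W\in\mathcal W$. We may suppose $V(W)>0$. Indeed, the densities are positive almost everywhere by (N), and after adding $\epsilon|\theta-a|$ to $W$ we have

$$r(\theta\mid\delta)+r(\theta'\mid\delta)\ge\epsilon|\theta-\theta'|\int\min\{p(x,\theta),p(x,\theta')\}\,dx.$$

For $0<\eta<1$ choose $\Omega_0=\{a_1,\dots,a_N\}\subset\Omega$, $N\ge2$, such that the distance $d(\theta)$ from $\theta$ to $\Omega_0$ is always less than $\eta$. Choose a continuous partition of unity $\chi_j$ with $\chi_j(a_j)=1$ and $\chi_j(a)=0$ for $|a-a_j|\ge\eta$. Put

$$W_1(\theta,a)=\sum_j\chi_j(a)\big[W(\theta,a_j)+t_j|\theta-a_j|\big]+d(a).$$

Here the $t_j\in(0,\eta)$ are chosen so that, for each $i$, the $N$ numbers $W_1(a_i,a_j)$ are distinct. This excludes only finitely many hyperplanes. Note that $W_1(a_i,a_i)=0$.

The functions $W_1$ are bounded and equicontinuous in $\theta$, uniformly in $\eta$ and $a$. So all their risk functions have a common modulus of continuity $\kappa$, which we take continuous and nondecreasing with $\kappa(0)=0$.

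Let $v$ be the minimax risk for $W_1$ when $\theta$ is restricted to $\Omega_0$, and let $\delta^*$ attain it. Then $V(W_1)-\kappa(\eta)\le v\le V(W_1)$. As $\eta\to0$, we have $W_1\to W$ uniformly and $v\to V(W)>0$. For small $\eta$ define

$$W_2(\theta,a)=\frac{v}{v+\kappa(d(\theta))+d(\theta)}\,\max\{0,\ W_1(\theta,a)-W_1(\theta,\theta)\}.$$

Then $W_2\in\mathcal W$, $W_2\to W$, and $W_2=W_1$ for $\theta\in\Omega_0$.

Under $W_1$ the risk of $\delta^*$ is at most $v+\kappa(d(\theta))$. Under $W_2$ it is therefore at most $v$ on $\Omega_0$ and less than $v$ elsewhere. Thus $V(W_2)=v$, and by (2.2) every least favorable $g$ for $W_2$ is concentrated on $\Omega_0$. For $\theta\in\Omega_0$ we have

$$W_2(\theta,a)=\sum_j\chi_j(a)W_2(\theta,a_j)+d(a).\tag{5.1}$$

Hence $\omega_g(x)\subset\Omega_0$ almost everywhere. By (N) and the choice of the $t_j$, no two points of $\Omega_0$ give (3.1) the same value, except on a null set. So the minimizer of the average risk relative to $g$ is unique and pure. It equals $\delta^*$, whichever $g$ is taken. Thus $W_2\in\mathcal G$.

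Finally we show that Assumption 4 fails in a neighborhood of each $W_2$. Fix $x$ with $p(x,a_1)>0$ and $p(x,a_2)>0$, and let $\|W'-W_2\|<\epsilon$. Priors on $\{a_1,a_2\}$ produce at $x$ all the posterior losses

$$(1-\tau)W'(a_1,\cdot)+\tau W'(a_2,\cdot),\qquad0\le\tau\le1.$$

By (5.1), their minimizers lie in the closed balls $U_j$ of radius $2\epsilon$ about the points $a_j$. For small $\epsilon$ the ranges of $W'(a_1,\cdot)$ on different balls are disjoint. Moreover, the minimizers lie in $U_1$ for $\tau=0$ and in $U_2$ for $\tau=1$.

The sets of $\tau$ for which $U_j$ contains a minimizer are closed, and they cover $[0,1]$. By connectedness two of them meet. At a common point there are two minimizers with different loss functions, so $W'$ violates Assumption 4. This proves the theorem.

THEOREM 5.4. *Let $\Omega$ be a nondegenerate interval. Suppose that $\theta\mapsto u_\theta=W(\theta,\cdot)p(\cdot,\theta)$ extends to a holomorphic map from a complex neighborhood of $\Omega$ into the complexification of $L^1(M;C(A))$. If some minimax decision function has nonconstant risk, there is a pure optimum decision function.*

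PROOF: Let $\delta$ minimize $\int_\Omega r(\theta\mid\delta)\,d\theta$ among minimax decision functions, and let $r$ be its risk. By hypothesis $V-r$ is not identically zero. It is analytic, so it has finitely many zeros $\theta_i$ in $\Omega$, with multiplicities $m_i$. Put $\Pi(\theta)=\prod_i(\theta-\theta_i)^{m_i}$. For some $c>0$,

$$V-r\ge c\,|\Pi|\quad\text{on }\Omega.\tag{5.2}$$

By (C), there is a pure $\delta_j$ which agrees with $\delta$ on the following integrands: the integral $\int_\Omega u_\theta\,d\theta$; the derivatives of $u_\theta$ of orders $0,\dots,m_i-1$ at each $\theta_i$; and the first $j$ members of a fixed dense sequence of integrands. Then $\delta_j\to\delta$.

The risks $r_j(\theta)=\langle u_\theta,\delta_j\rangle$ are holomorphic and locally uniformly bounded. They therefore converge to $r$ uniformly on a closed rectangle containing $\Omega$ in its interior. The quotients $(r_j-r)/\Pi$ are holomorphic, and by the maximum principle they tend to zero uniformly on $\Omega$.

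By (5.2), $\delta_j$ is minimax for large $j$. Its risk has the same integral as $r$, so it is admissible by the argument of Section 2.

COROLLARY 5.1. *Consider a sample of any size from $f(x-\theta)$, $f\in\mathcal F$, with $A=\Omega$ a nondegenerate interval and $W(\theta,a)=\ell(\theta-a)$. Suppose that $\ell$ is bounded and holomorphic in a strip about the real axis, and has a limit $\ell(+\infty)$ exceeding all its values on that axis. Then there is a pure optimum estimate.*

PROOF: Lemma 4.4 gives the holomorphic extension near the whole real line. Every risk function is thus analytic on $\mathbb R$. It is less than $\ell(+\infty)$ on $\Omega$ and tends to $\ell(+\infty)$ as $\theta\to+\infty$. So it is not constant on $\Omega$.

Examples are the nonconvex losses $\ell(t)=1-e^{-t^2}$ and $\ell(t)=t^2/(1+t^2)$.

## 6. Problems in which no pure decision function minimizes the maximum risk

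We first show that a weight function can force every minimax decision function to imitate a prescribed one.

LEMMA 6.1. *Let $Z$ be a nonempty, closed, nowhere dense subset of $\Omega$, and let $\delta^0\in\mathcal D$. There is a weight function for which every minimax decision function gives the decision the same distribution as $\delta^0$ does, at every $\theta\in Z$.*

PROOF: Write $E^\delta_\theta e$ for the expectation of $e\in C(A)$ when $\delta$ is used. Take a sequence $(z_j,e_j)$ every tail of which is dense in the product of $Z$ and the unit ball of $C(A)$. Choose distinct $t_j\in\Omega\setminus Z$ with $|t_j-z_j|<1/j$.

These points accumulate only on $Z$, so they have pairwise disjoint neighborhoods which miss $Z$. Let $b_j$ be continuous, vanish outside the $j$-th neighborhood, and satisfy $0\le b_j\le b_j(t_j)=1/j$. Put

$$W(\theta,a)=2+\sum_jb_j(\theta)\,\big[e_j(a)-E^{\delta^0}_\theta e_j\big].$$

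This is continuous and nonnegative. The risk of $\delta^0$ is identically 2, and every risk equals 2 on $Z$. Hence $V=2$, and a minimax $\delta$ satisfies $E^\delta_{t_j}e_j\le E^{\delta^0}_{t_j}e_j$ for all $j$.

Passing to limits gives $E_z^\delta e\le E_z^{\delta^0}e$ for all $z\in Z$ and $\|e\|\le1$. Replacing $e$ by $-e$ gives equality.

In the next lemma $p(x,\theta)$ is symmetric in $x_1,\dots,x_n$. Let $M_0=\{x_1<\dots<x_n\}$, let $\mu$ be a probability measure on $M_0$ with positive density $w$, and let $L$ be the linear span of the densities $p(\cdot,\theta)$. When $A=\{0,1\}$, a decision function is a test $\varphi:M\to[0,1]$.

LEMMA 6.2. *Suppose there are compact sets $K\subset M_0$, with $\mu(K)$ arbitrarily near 1, such that $L$ is dense in $L^1(K)$. Then there is a test whose power function is not that of any pure test.*

PROOF: By hypothesis, every bounded function is a limit in $\mu$-measure of functions $h/w$ with $h\in L$. Let $v_j$ be functions with $|v_j|\le1$, every tail of the sequence being $L^1(\mu)$-dense among such functions. Choose successively $h_j\in L$ and sets $C_j\subset M_0$ so that

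$$|h_j/w-v_j|\le2^{-j}\ \text{ off }C_j,\qquad\mu(C_j)\le2^{-j-1},\qquad\int_{C_j}|h_i|\,dx\le2^{-j}\quad(i<j).$$

The sets $C_j'=C_j\setminus\bigcup_{l>j}C_l$ are disjoint. On $C'_j$ let $\varphi_0$ be the indicator of $\{h_j>0\}$. On the rest of $M_0$, which has $\mu$-measure at least $1/2$, put $\varphi_0=1/(2\cdot n!)$. Extend $\varphi_0$ symmetrically.

Suppose a pure test has the same power function. Let $\varphi$ be its average over all permutations of the coordinates, and put $\psi=\varphi-\varphi_0$. Then $|\psi|\le1$ and $\int_{M_0}\psi h_j\,dx=0$.

On $C_j'$ we have $\psi h_j\le0$. The integral of $|h_j|$ over $C_j\setminus C'_j$ is at most $\sum_{l>j}2^{-l}=2^{-j}$. Consequently

$$0=\int_{M_0}\psi h_j\,dx\le2^{-j}+\int_{M_0\setminus C_j}\psi h_j\,dx\le\int\psi v_j\,d\mu+3\cdot2^{-j}.$$

Letting $v_j\to-\psi$ along a subsequence, we find $\psi=0$ almost everywhere. This is impossible, since the values of $\varphi$ are multiples of $1/n!$.

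LEMMA 6.3. *Suppose, in addition to the hypothesis of Lemma 6.2, that $\Omega$ is a box in $\mathbb R^k$ with nonempty interior and that all power functions are analytic on $\mathbb R^k$. Then there is a two-decision problem with no pure minimax decision function.*

PROOF: In the first edge of $\Omega$ take a convergent sequence of distinct points together with its limit. Let $Z$ consist of the points of $\Omega$ whose first coordinate belongs to this set. Power functions which agree on $Z$ agree on $\Omega$, by the identity theorem in the first coordinate. Apply Lemma 6.1 to $Z$ and the test of Lemma 6.2.

THEOREM 6.1. *Let $f$ be the standard Cauchy or normal density. Consider a sample of size $n$ from $k^{-1}\sum_{l=1}^kf(x-\theta_l)$, with $\Omega$ a box in $\mathbb R^k$ with nonempty interior. If $n>k$, a pure optimum exists for every weight function of finite rank. If $n\le k$, some two-decision problem has no pure minimax decision function. The second statement holds for all $f\in\mathcal F$.*

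PROOF: The first statement follows from Theorem 5.2, using case (a) or (c) of Theorem 4.3.

Let $n\le k$. Power functions are analytic by Lemma 4.4. Let $\psi$ be a bounded function on a compact $K\subset M_0$ which annihilates $L$. By the Hahn–Banach theorem and Lemma 6.3, it suffices to prove $\psi=0$.

By analyticity, $\int_K\psi\,p(x,\theta)\,dx=0$ for all $\theta\in\mathbb R^k$. For $I\subset\{1,\dots,n\}$, let $\theta_l\to\infty$ for all $l\notin I$. We obtain

$$\int_K\psi(x)\prod_{i=1}^n\sum_{l\in I}f(x_i-\theta_l)\,dx=0.$$

Multiply by $(-1)^{n-|I|}$ and sum over $I$. By inclusion and exclusion, only the terms which use each of $\theta_1,\dots,\theta_n$ once remain. Thus the symmetric extension $\tilde\psi$ of $\psi$ satisfies

$$\int\tilde\psi(x)\prod_if(x_i-\theta_i)\,dx=0\qquad\text{for all }(\theta_1,\dots,\theta_n)\in\mathbb R^n.$$

The Fourier transform of $f$ is nonzero near the origin, so that of $\tilde\psi$ vanishes there. The latter is entire, since $\tilde\psi$ has compact support. Hence $\psi=0$.

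THEOREM 6.2. *Consider a sample of size $n$ from $f(x-\theta)$, where $f\in\mathcal F$ and $\Omega$ is a nondegenerate interval. If all residues $\alpha_z$ are integers and $n\ge2\max(1,\deg P)$, a pure optimum exists for every weight function of finite rank. If some residue is not an integer, then for every $n$ some two-decision problem has no pure minimax decision function.*

PROOF: The first statement is contained in Theorem 5.2. For the second we verify the hypothesis of Lemma 6.2; power functions are analytic by Lemma 4.4.

Remove small intervals about the rationals from a long closed interval. This gives a compact nowhere dense set $C\subset\mathbb R$ and a compact $K\subset C^n\cap M_0$ with $\mu(K)$ as near 1 as we please. Let $\psi$ be bounded on $K$, and suppose that

$$\Psi(\theta)=\int_K\psi(x)\,p(x,\theta)\,dx$$

vanishes on $\Omega$. We must show $\psi=0$.

Let $U$ be the complex plane with the sets $C-z$ removed. We have removed closed nowhere dense subsets of finitely many horizontal lines. So $U$ is open and connected, and it contains the real axis. Fix $\theta_0\in\Omega$. For $x\in K$ the formula

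$$p(x,\theta)=p(x,\theta_0)\exp\Big(-\int_{\theta_0}^\theta\sum_i\frac{f'}{f}(x_i-t)\,dt\Big)$$

continues $p(x,\cdot)$ analytically along every path in $U$, with joint continuity in $x$ and $\theta$. Integration against $\psi$ continues $\Psi$, and this continuation is zero.

Continuation along a closed path $\gamma$ based at $\theta_0$ multiplies $p(x,\theta_0)$ by

$$\chi_\gamma(x)=\exp\Big(2\pi\sqrt{-1}\,\sum_{i,z}\alpha_z\operatorname{ind}(\gamma,x_i-z)\Big),$$

where $\operatorname{ind}$ is the winding number. Therefore

$$\int_K\psi(x)\,p(x,\theta_0)\,\chi_\gamma(x)\,dx=0\qquad\text{for every such }\gamma.\tag{6.1}$$

The functions $\chi_\gamma$ are locally constant on $K$, include the constant 1, and are closed under multiplication. Their complex span is thus an algebra of continuous functions, each taking finitely many values. It is closed under conjugation, since the conjugate of such a function is a polynomial in it.

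We show that this algebra separates points. Let $x\ne x'$ be in $K$. Since the coordinates are ordered, the sets $\{x_i\}$ and $\{x'_i\}$ differ; let $y$ be the least element of their symmetric difference. Among the poles with nonintegral residue, let $z$ have the largest real part. Put $\zeta=y-z$.

Take a small rectangle about $\zeta$ whose boundary lies in $U$ and which encloses no other point of the form $x_i-z'$ or $x'_i-z'$. This is possible because $C$ is nowhere dense. Join its boundary to $\theta_0$ in $U$, and call the resulting closed path $\gamma$.

In the ratio $\chi_\gamma(x)/\chi_\gamma(x')$, the coordinates common to $x$ and $x'$ cancel. Suppose another element $y'$ of the symmetric difference satisfies $y'-z'=\zeta$. Then $y'>y$, so $\operatorname{Re}z'>\operatorname{Re}z$, and $\alpha_{z'}$ is an integer. The ratio is therefore $\exp(\pm2\pi\sqrt{-1}\,\alpha_z)\ne1$.

By the Stone–Weierstrass theorem the algebra is dense in $C(K)$. Since $p>0$, equation (6.1) gives $\psi=0$. Lemma 6.3 completes the proof.

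For Student samples and Cauchy mixtures, these counterexamples can be modified so that every $\theta$ has a decision of zero loss. Take distinct $z_1,z_2\in Z$ and closed sets $H_1,H_2$ covering $\Omega$, with $z_i\notin H_i$. Add two decisions with losses $c\cdot\operatorname{dist}(\theta,H_i)$. Likelihood ratios are bounded in these families. So for large $c$, under the uniform prior on $\{z_1,z_2\}$, the new decisions always have posterior loss greater than 2. The value remains 2, and no minimax decision function uses them.

Our last theorem shows when the restriction to finite rank can be removed. Consider a sample of size $n$ from a density $f(x,\theta)$ which is positive and analytic in $x\in\mathbb R$. Fix $\theta_0$, put

$$\ell_\theta(x)=\log\frac{f(x,\theta)}{f(x,\theta_0)},$$

and let $d\le\infty$ be the dimension of the span of the derivatives $\ell_\theta'$. Finite $d$ means that the family is exponential of order $d$.

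THEOREM 6.3. *Let $\Omega$ have no isolated points. A pure optimum exists for every compact metric $A$ and every continuous weight function if and only if $d<n$.*

PROOF: If $T_1,\dots,T_m$ are analytic with linearly independent derivatives, then $\det(T_l'(x_i))_{i,l\le m}$ is analytic and not identically zero. It therefore vanishes only on a closed null set. We use this in both directions.

Let $d<n$. This direction is the known device mentioned in Section 1. There is a sufficient statistic $T=(\sum_iT_l(X_i))_{l\le d}$ with the $T_l$ as above. The map $x\mapsto(T,x_{d+1},\dots,x_n)$ is a local diffeomorphism off a closed null set, so $(T,X_n)$ has a density.

The conditional distribution function of $X_n$ given $T$ is thus continuous, and by sufficiency it does not depend on $\theta$. Its value $Y$ at $X_n$ is uniform and independent of $T$ under every $\theta$. Given $\delta$, let $\bar\delta_t$ be the conditional mean of $\delta_X$ given $T=t$, which also does not depend on $\theta$. There is a Borel function $a(t,y)$ such that $a(t,Y)$ has distribution $\bar\delta_t$ [20, Lemma 3.22]. The pure decision function $a(T,Y)$ has the same risk as $\delta$. Apply this to an optimum $\delta$.

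Let $d\ge n$. Choose $\theta_1,\dots,\theta_n$ so that the $\ell'_{\theta_l}$ are independent. Put $\mathbf p(x)=(p(x,\theta_l))_{l=0}^n$ and $y(x)=\mathbf p(x)/|\mathbf p(x)|$. The point $y(x)$ determines the sums $\sum_i\ell_{\theta_l}(x_i)$, so $y$ is locally one-to-one off a closed null set.

Let $A$ be the product of the unit sphere of $\mathbb R^{n+1}$ and $[0,1]$. Let $\delta^0$ choose $(y(x),Y)$, with $Y$ uniform and independent of $X$. Apply Lemma 6.1 to the nowhere dense set $Z=\{\theta_0,\dots,\theta_n\}$.

Suppose $(b(x),u(x))$ were a pure minimax decision function. Compare the expectations of the $l$-th coordinate on the sphere at $\theta_l$, and sum over $l$. This gives

$$\int b\cdot\mathbf p\,dx=\int y\cdot\mathbf p\,dx=\int|\mathbf p|\,dx .$$

Hence $b=y$ almost everywhere, by Schwarz's inequality.

Almost all of $M$ is covered by countably many compact sets on each of which $y$ is one-to-one. So the distribution of $(y(X),u(X))$ at $\theta_0$ is concentrated on countably many graphs of Borel functions of $y$. Their union has probability zero under the distribution of $(y(X),Y)$. This contradicts Lemma 6.1 and proves the theorem.

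## 7. Relationship to the theory of games

In the last section of [1], the decision problem is regarded as a game in which Nature may mix her strategies but the statistician may not. By (B) and (C), this game always has the value $V$. What Assumption 4 supplied, and what the theorems above supply more widely, is a pure strategy which attains the value.

Student's location family on an interval shows how this depends on the model. Let $n\ge2$.

In the normal limit, $d=1$, and the statistician has a pure optimum strategy for every continuous weight function.

If the number $\nu$ of degrees of freedom is an odd integer, he has one for every weight function of finite rank. He does not have one for every continuous weight function, because the functions $\ell_\theta'$ have different poles and so $d=\infty$.

For every other finite $\nu$ he may lack one with only two decisions, however large the sample. Even then he has one for the analytic losses of Corollary 5.1. He also has one for a dense $G_\delta$ set of weight functions in $\mathcal W$, since the densities are analytic and linearly independent.
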